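# No Tuning Makes Safeguarded TwIST Optimal: A Lower Bound for Two-Step Methods with Sufficient Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two-step iterative shrinkage/thresholding (TwIST) algorithm is modeled on a recursion that solves linear systems in order $\kappa^{-1/2}$ iterations, where $\kappa$ is the inverse condition number. Constant parameters are known not to preserve this speed for all convex regularizers, which leaves the question of whether adaptive ones can. We prove that they cannot if every step passes a sufficient decrease test on the forward-backward envelope. For each small $\kappa$, we construct one convex problem on which every such run needs more than $\kappa^{-0.505}$ iterations to reduce the error by more than a factor of six. The parameters may have any sign and size, and may be chosen with full knowledge of the problem. In smooth strongly convex minimization, the same bound holds for the memory gradient method and for all nonlinear conjugate gradient formulas used with a Wolfe or exact line search and a uniform angle condition. We also show that, if the objective function itself is not allowed to increase, as in monotonic TwIST, order $\kappa^{-1}$ iterations are needed on an $\ell^1$-regularized problem.

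**Key Words:** Inverse problems, convex optimization, two-step methods, nonlinear conjugate gradients, lower bounds.

## I. INTRODUCTION

### A. Problem Formulation

Regularized solutions of linear inverse problems are commonly defined as minimizers of

$$f(\mathbf x)=\tfrac12\|\mathbf y-\mathbf K\mathbf x\|^2+\lambda\Phi(\mathbf x),\tag{1}$$

where $\Phi$ is convex, proper, and lower semi-continuous (lsc). We assume that the extreme eigenvalues of $\mathbf K^T\mathbf K$ are $\kappa>0$ and $1$, and write $\hat{\mathbf x}$ for the minimizer. Iterative shrinkage/thresholding (IST) [4], [5] repeats the map

$$\Gamma(\mathbf x)=\Psi_\lambda\big(\mathbf x+\mathbf K^T(\mathbf y-\mathbf K\mathbf x)\big),$$

where $\Psi_\lambda$ is the denoising (proximal) function of $\lambda\Phi$. It needs order $\kappa^{-1}$ iterations to halve the error. Bioucas-Dias and Figueiredo [1] proposed the two-step version

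$$\mathbf x_{t+1}=(1-\alpha_t)\mathbf x_{t-1}+(\alpha_t-\beta_t)\mathbf x_t+\beta_t\Gamma(\mathbf x_t),\qquad \mathbf x_{-1}=\mathbf x_0.\tag{2}$$

Their aim was to obtain the convergence factor $(1-\sqrt\kappa)/(1+\sqrt\kappa)$ of linear two-step methods. They proved that suitable constant parameters give each linearized iteration this spectral radius, and pointed out that this does not imply convergence. They also introduced a monotonic version (MTwIST), which falls back on an IST step whenever $f$ would increase.

This paper asks whether any choice of $\alpha_t$ and $\beta_t$ gives a safeguarded form of (2) the speed of its linear model.

### B. Previous Results

Recursion (2) contains Polyak's heavy-ball method as a special case (Section II). With constant parameters, that method can cycle [12] and cannot attain the accelerated rate on all smooth strongly convex functions [7]; its best asymptotic rate constant is determined in [9]. Ma and Zhang [13] excluded the optimal rate on smooth convex functions for schedules fixed in advance. Randomized schedules are studied in [8].

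For adaptive parameters, negative results are known for particular nonlinear conjugate gradient (CG) formulas [3], [17]. Methods of CG type with optimal guarantees use additional search directions [16] or switch to an accelerated gradient method [10].

The lower bounds just cited first fix a method and then find a problem on which it is slow. They do not exclude a better adaptive rule.

### C. Contributions

We construct a single problem on which all trajectories of (2) with sufficient decrease are slower than the linear model by a power of the condition number. Nothing is assumed about how the parameters are found. The result therefore covers negative momentum, momentum larger than one, long steps, restarts, randomization, and searches of unlimited cost. The decrease condition is not in itself an obstacle to acceleration, since linear CG and the optimal method of [16] both satisfy it.

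The bounds in [7] and [13] need no decrease condition, so our theorem does not contain them. Its regularizer is specially constructed, and we do not expect the exponent $0.505$ to be sharp.

A second, elementary result shows that the safeguard of MTwIST removes all worst-case acceleration, already for the $\ell^1$ norm.

### D. Summary of the Paper

Section II relates (2) to smooth minimization. Section III discusses the two safeguards. Section IV states the main theorem and explains its proof. The appendices contain classical inequalities and the longer proofs.

## II. DENOISING AND SMOOTH MINIMIZATION

The *forward-backward envelope* of $f$ [20] is

$$E(\mathbf x)=\min_{\mathbf z}\Big\{f(\mathbf z)+\tfrac12\|\mathbf z-\mathbf x\|^2-\tfrac12\|\mathbf K(\mathbf z-\mathbf x)\|^2\Big\}.$$

The minimum is attained at $\Gamma(\mathbf x)$, and

$$\nabla E(\mathbf x)=(\mathbf I-\mathbf K^T\mathbf K)(\mathbf x-\Gamma(\mathbf x)),\qquad f(\Gamma(\mathbf x))\le E(\mathbf x)\le f(\mathbf x)-\tfrac12\|\mathbf x-\Gamma(\mathbf x)\|^2.\tag{3}$$

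For $0<\kappa<1$, let $\mathcal F_\kappa$ be the class of $\kappa$-strongly convex functions with $1$-Lipschitz gradient.

*Proposition 1:* Let $F\in\mathcal F_\kappa$, $\mathbf K=\sqrt\kappa\,\mathbf I$, $\mathbf y=\mathbf 0$, and $\lambda=1$. There is a convex, proper, lsc $\Phi$ such that $\Gamma(\mathbf x)=\mathbf x-\nabla F(\mathbf x)$ and $E-(1-\kappa)F$ is constant.

*Proof:* The function $\|\mathbf x\|^2/2-F(\mathbf x)$ is convex with $(1-\kappa)$-Lipschitz gradient. Thus the map defined by $\Psi((1-\kappa)\mathbf x)=\mathbf x-\nabla F(\mathbf x)$ is the non-expansive gradient of a convex function. By Moreau's characterization [15], every such map is the proximal function of a convex, proper, lsc $\Phi$. The last claim follows from (3). ■

To obtain $\|\mathbf K\|=1$, append a coordinate with singular value $1$, zero data, zero initial value, and no regularization. It remains zero throughout (2), and we omit it from now on.

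For these problems, (2) becomes

$$\mathbf x_{t+1}=\mathbf x_t+m_t(\mathbf x_t-\mathbf x_{t-1})-\beta_t\nabla F(\mathbf x_t),\qquad \mathbf x_{-1}=\mathbf x_0,\tag{4}$$

with *momentum* $m_t=\alpha_t-1$.

## III. SAFEGUARDS

### A. Monitoring the Objective Function

TwIST extrapolates after denoising, so it can push a coefficient across a point where $\Phi$ is not differentiable. Forbidding the resulting increase of $f$ is very restrictive.

*Proposition 2:* Let $\kappa=1/n$, with $n\ge20$ an integer. There are a problem (1) with $\Phi=\|\cdot\|_1$ and a point $\mathbf x_0\neq\hat{\mathbf x}$ with the following property. Every sequence (2) with real parameters and $f(\mathbf x_t)\le f(\mathbf x_0)$ for all $t$ satisfies $\|\mathbf x_t-\hat{\mathbf x}\|\ge\|\mathbf x_0-\hat{\mathbf x}\|/2$ for $t\le1/(20\kappa)$.

The proof is in Appendix B. In particular, no tuning gives MTwIST a better worst-case order than IST.

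### B. Sufficient Decrease

Monitoring the envelope avoids this effect. For a fixed $\sigma>0$, we consider the test

$$E(\mathbf x_{t+1})\le E(\mathbf x_t)-\sigma\|\mathbf x_{t+1}-\Gamma(\mathbf x_{t+1})\|^2.\tag{5}$$

By (3), an IST step always passes it when $\sigma\le1/2$. The corresponding condition for (4) is

$$F(\mathbf x_{t+1})\le F(\mathbf x_t)-\sigma\|\nabla F(\mathbf x_{t+1})\|^2.\tag{6}$$

Several classical methods satisfy it automatically. Write $\mathbf g_t=\nabla F(\mathbf x_t)$.

*Proposition 3:* For $F\in\mathcal F_\kappa$, condition (6) holds with $\sigma$ independent of $F$ and $\kappa$ in both of the following cases:

- (i) $\mathbf x_{t+1}$ minimizes $F$ on an affine subspace through $\mathbf x_t$ that contains the direction $\mathbf g_t$;
- (ii) $\mathbf x_{t+1}$ results from an exact line search, or a Wolfe line search with fixed constants, along a direction whose angle with $-\mathbf g_t$ has cosine at least a fixed $c>0$.

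*Proof:* Let $\Delta=F(\mathbf x_t)-F(\mathbf x_{t+1})$, and recall the inequality

$$F(\mathbf u)\ge F(\mathbf v)+\langle\nabla F(\mathbf v),\mathbf u-\mathbf v\rangle+\tfrac12\|\nabla F(\mathbf u)-\nabla F(\mathbf v)\|^2.$$

It gives $\|\mathbf g_{t+1}-\mathbf g_t\|^2\le2\Delta$ after an exact search, and $\|\mathbf g_{t+1}-\mathbf g_t\|^2\le2\Delta/c_1$ under the Armijo condition with constant $c_1$. In case (i), $\mathbf g_{t+1}\perp\mathbf g_t$, so $\sigma=1/2$ works. In case (ii), Zoutendijk's estimate $\|\mathbf g_t\|^2\le C\Delta/c^2$ [18, Ch. 3] and the triangle inequality give (6). ■

Case (i) includes linear CG and the memory gradient method [14], which selects the best pair $(m_t,\beta_t)$ at each step. It also includes Nemirovski's subspace method (see [16]), which searches along $\mathbf g_t$, $\mathbf x_t-\mathbf x_0$, and a weighted sum of past gradients. That method is not of the form (4), and it halves the error in $O(\kappa^{-1/2})$ iterations on all of $\mathcal F_\kappa$.

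## IV. A LOWER BOUND FOR ALL PARAMETER CHOICES

### A. Main Result

*Theorem 1:* For every $\sigma>0$ and all sufficiently small $\kappa$, there are a function $F\in\mathcal F_\kappa$ in dimension at most $\kappa^{-2}$, with minimizer $\hat{\mathbf x}$, and a point $\mathbf x_0\ne\hat{\mathbf x}$ with the following property. If $\mathbf x_1,\dots,\mathbf x_t$ are generated by (4) with arbitrary real parameters, each step satisfies (6), and $t\le\kappa^{-0.505}$, then

$$\|\mathbf x_t-\hat{\mathbf x}\|\ge\tfrac16\|\mathbf x_0-\hat{\mathbf x}\|.\tag{7}$$

The proof is in Appendix C. For the problems of Proposition 1, (5) implies (6), so we obtain the following.

*Corollary 1:* For every $\sigma>0$ and all sufficiently small $\kappa$, there are a problem (1) and a point $\mathbf x_0\ne\hat{\mathbf x}$ such that every TwIST sequence (2) with real parameters that satisfies (5) obeys (7) for $t\le\kappa^{-0.505}$.

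Consequently, no such method has an error bound $C\kappa^{-p}(1-c\sqrt\kappa)^t\|\mathbf x_0-\hat{\mathbf x}\|$ with universal constants $C,p,c>0$. By Proposition 3, the same is true on $\mathcal F_\kappa$ for the memory gradient method and for every nonlinear CG method covered by case (ii).

### B. Idea of the Proof

We define $F$ implicitly by $F(\mathbf x)=H(\mathbf x,F(\mathbf x))$, where $H$ is a sum of terms in separate blocks of coordinates. Then $\nabla F$ is a scalar multiple of $\nabla_{\mathbf x}H$, and the scalar can be absorbed into $\beta_t$. The decreasing value of $F$ thus acts as a clock that changes the blocks irreversibly, whatever the signs of the parameters.

In a rotation-invariant planar block, (4) multiplies the area $\mathbf x_{t-1}\wedge\mathbf x_t$ by exactly $m_t$. We make fast progress create such area, and then let the clock confine the block to a narrow well. Condition (6) forces the area to become small, so products of the $m_t$ must decay quickly. This makes the error polynomials of the quadratic blocks factor, up to a negligible error. Each stretch of progress contributes a zero near the origin, and there are too many of these zeros for the available degree.

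Several ingredients have precedents. The area identity expresses the conformal symplectic structure of momentum methods [6]. Convex counterexamples are built from sublevel sets in [2], and overshooting into a region of high curvature is used to restrict long gradient steps in [11]. The polynomial inequalities are classical.

## V. CONCLUDING REMARKS

Under the sufficient decrease test (5), the speed of linear two-step methods does not carry over to TwIST with general convex regularizers, however its parameters are chosen. Under the safeguard of MTwIST, not even the order of IST can be improved in the worst case.

We have not determined the optimal exponent under (5), nor whether Corollary 1 holds for the $\ell^1$ norm or total variation. The proof also does not cover unsafeguarded runs, or line search methods that violate (6).

## APPENDIX A: INEQUALITIES FOR POLYNOMIALS

Let $Y$ be a polynomial of degree at most $n$. Write $\|Y\|=\max_{[0,1]}|Y|$ and $\|Y\|_r=\max_{|\mu|\le r}|Y(\mu)|$. Besides Schwarz's lemma, we use the following standard facts (see [19], [21], [22]).

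- **(A1)** (Markov) $\|Y'\|\le2n^2\|Y\|$.
- **(A2)** (Bernstein–Walsh) $\|Y\|_r\le e^{2n\sqrt r}\|Y\|$.
- **(A3)** (Hermite remainder) If $Q$ is the polynomial of degree less than $k$ interpolating $Y$ at $r,2r,\dots,kr$, and $A\ge2k$, then $\|Y-Q\|_r\le C_kA^{-k}\|Y\|_{Ar}$.
- **(A4)** (Borel–Carathéodory) If $Y(0)=1$ and $Y$ has no zero in $|\mu|\le r$, then $|\log Y(\mu)|\le 2|\mu|(r-|\mu|)^{-1}\log\|Y\|_r$ for $|\mu|<r$.
- **(A5)** (Jensen) If $Y(0)=1$ and $Y$ has at least $k$ zeros in $|\mu|\le r<R$, counted with multiplicity, then $\|Y\|_R\ge(R/r)^k$.
- **(A6)** (Three circles) If $r=r_1^\theta r_2^{1-\theta}$ with $0<\theta<1$, then $\|Y\|_r\le\|Y\|_{r_1}^\theta\|Y\|_{r_2}^{1-\theta}$.

## APPENDIX B: PROOF OF PROPOSITION 2

Let $d_i=i\kappa$ for $i=1,\dots,n$. Take $\mathbf x_0=(d_i)$, $\mathbf K=\sqrt\kappa\,\mathbf I$, $\lambda=n$, and $\sqrt\kappa\,y_i=\lambda-\kappa(1-d_i)$. Up to a constant,

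$$f(\mathbf x)=\sum_i\Big[\frac\kappa2(x_i+1-d_i)^2+2\lambda\max(0,-x_i)\Big].$$

This expression equals $1/2$ at $\mathbf x_0$, and $\hat{\mathbf x}=\mathbf 0$. The $i$-th component of $\Gamma(\mathbf x)$ is $x_i-\kappa(x_i+1-d_i)$ whenever this number is non-negative.

Let $u_t$ be generated by (2) from $u_0=0$, with the same parameters and with $\Gamma$ replaced by $u\mapsto(1-\kappa)u+\kappa$. Put $k_t=\max_{s\le t}[(1-\kappa)u_s+\kappa]$. By induction, every coordinate with $d_i\ge k_t$ equals $d_i-u_s$ at all times $s\le t+1$.

If $k_t\le1$, choose $d_i\in[k_t,k_t+\kappa]$. The bound on $f$ gives $2\lambda(u_{t+1}-d_i)\le1/2$, and therefore $k_{t+1}\le k_t+3\kappa$. Thus $u_t\le k_t\le(3t+1)\kappa\le1/5$ for $t\le n/20$. Every coordinate with $d_i\ge1/2$ is then at least $3d_i/5$. These coordinates carry more than $3/4$ of $\|\mathbf x_0\|^2$, which proves the claim. ■

## APPENDIX C: PROOF OF THEOREM 1

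Subsections C.1 and C.2 construct the function. Subsections C.3 and C.4 show that a fast trajectory must lose its momentum, and C.5 and C.6 derive a contradiction from this.

Let $q$ be a large integer, and set

$$\nu=q^{96},\quad \mu_0=\nu^{-2},\quad \Lambda=q^7\mu_0,\quad \delta=q^{-18},\quad D=q^{-100},$$

$$\gamma=q^{77},\quad \phi=q^{-86},\quad \rho=q^{-75/2},\quad w=2000.$$

The letter $C$ denotes absolute constants, and $o(1)$ refers to $q\to\infty$. We write $A\lesssim B$, or $B\gtrsim A$, if $A\le C_\sigma(\log q)^CB$, where $C_\sigma$ depends only on $\sigma$.

### C.1. The Function

Partition $[1,20)$ into half-open *coarse cells* of length $\delta$, and also into *fine cells* of length $D$. Fix four smooth functions, independent of $q$:

- $\chi$ is non-decreasing, equal to $0$ on $(-\infty,0]$, and equal to $1$ on $[1,\infty)$. For a cell $I$, let $\chi_I(\ell)=\chi((\ell-\inf I)/|I|)$.
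- $\psi(x)=x$ on $[-1,1]$, $0\le\psi'\le1$, and $\psi'$ has compact support.
- $\eta$ is convex, zero on $(-\infty,0]$, and affine on $[21,\infty)$, with $\eta'\le1/5$ everywhere and $\eta''=1/200$ on $[1,20]$.
- $\vartheta$ is convex, equal to $1$ for $u\le1/2$, and equal to $u$ for $u\ge3/2$.

For $a>0$, let $\Theta(a,b)=a\vartheta(b/a)$. This smoothed maximum is convex, its partial derivatives lie in $[0,1]$, and $0\le\Theta\le a+\max(b,0)$. Its Hessian has norm at most $C/a$ and vanishes unless $1/2\le b/a\le3/2$.

A *spring* with parameters $(\mu,\xi,R,I)$ is a scalar coordinate $x$ with initial value $\xi$ and energy

$$\tfrac12\mu x^2-\mu\xi R\,\chi_I(\ell)\,\psi(x/R).\tag{8}$$

For $|x|\le R$, the $x$-derivative of (8) is $\mu(x-\xi\chi_I(\ell))$. A *plain spring* $(\mu,\xi)$ has only the first term of (8). A *sensor family* consists of $\nu^2$ copies of a spring, where copy $j=1,\dots,\nu^2$ has the additional *wall* energy

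$$\tfrac12\max\big(0,\ |x-\xi|-j\xi/\nu^2\big)^2.$$

Let $H(\mathbf x,\ell)$ be $\eta(\ell)$ plus the energies of the following blocks, whose initial values form $\mathbf x_0$.

1. The *main coordinate* is a plain spring $(\mu_0,4\nu)$.
2. There is a sensor family of plain springs $(\mu_0,1)$.
3. For each coarse cell $I$ and $k=1,\dots,w$, there is a sensor family of springs $(k\Lambda,\xi_1,\xi_1\log q,I)$, where $\xi_1=\delta/(\nu\sqrt\Lambda\log q)$.
4. For each coarse cell $I$ and $j=1,\dots,\nu^2$, there is a *probe*, which is a spring $(j\mu_0,\nu^{-5},\nu^2,I)$.
5. For each fine cell $I$, there is a *trap* $\mathbf z\in\mathbb R^2$. Its first coordinate is a plain spring $(\mu_0,\rho)$, and its second is a spring $(\mu_0,\rho,\rho\log q,I)$. It has the additional energy $\Theta(a(\mathbf z),b_I(\ell))$, where

$$a(\mathbf z)=\phi\sqrt{\phi^2+\|\mathbf z\|^2},\qquad b_I(\ell)=\frac D{100}\,(\ell-\inf I+\gamma D).$$

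The dimension is $O(q^{210})$. Every non-plain spring has $\xi/R=o(1)$, and the springs attached to any one cell $I$ satisfy

$$\sum\mu\xi R=o(|I|^2).\tag{9}$$

Indeed, the sums for blocks 3, 4, and 5 are $O(\delta^2/\log q)$, $O(\nu^{-1})$, and $q^{-267}\log q$, respectively.

### C.2. Convexity and Smoothness

*Lemma 1:* For large $q$, the equation $F(\mathbf x)=H(\mathbf x,F(\mathbf x))$ defines a $(\mu_0/4)$-strongly convex function with $L$-Lipschitz gradient, where $L=C\log q$. Moreover,

$$\nabla F(\mathbf x)=\omega(\mathbf x)\nabla_{\mathbf x}H(\mathbf x,F(\mathbf x)),\qquad \tfrac12\le\omega\le2,\tag{10}$$

$$F(\mathbf x_0)\le15,\qquad F(\mathbf x)\ge\tfrac12\mu_0\|\mathbf x\|^2-o(1).\tag{11}$$

*Proof:* At each $\ell$, at most one cell of each partition has non-zero derivatives of $\chi_I$. By (9), the springs contribute $o(1)$ to $H_\ell$. The function $\eta$ contributes between $0$ and $0.2$, and the terms $\Theta$ together contribute between $0$ and $0.19$. Hence $|H_\ell|\le1/2$. The equation therefore has a unique solution, and implicit differentiation gives (10) with $\omega=1/(1-H_\ell)$.

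The second terms of (8) sum to $o(1)$ in absolute value, uniformly. Every coordinate has $\mu\ge\mu_0$, so $H\ge\mu_0\|\mathbf x\|^2/2-o(1)$. Also,

$$H(\mathbf x_0,15)\le8+\tfrac12+0.39\cdot15+O(\phi\rho/D)+o(1)<15.$$

This proves (11).

Consider the Hessian of the second terms of (8) in a direction $(\mathbf u,v)$. By (9), $\xi/R=o(1)$, and the Cauchy–Schwarz inequality, its absolute value is at most

$$o(1)\Big(\sum_i\mu_iu_i^2+v^2\,\mathbb 1_{[1,20]}(\ell)\Big).$$

It is therefore dominated by $\eta''v^2+\frac12\sum_i\mu_iu_i^2$. The walls and the terms $\Theta(a,b_I)$ are jointly convex, so $H-\mu_0\|\mathbf x\|^2/4$ is jointly convex. Its gradient inequality between $(\mathbf x,F(\mathbf x))$ and $(\mathbf x',F(\mathbf x'))$ gives

$$F(\mathbf x')\ge F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf x'-\mathbf x\rangle+\tfrac14\omega(\mathbf x)\mu_0\|\mathbf x'-\mathbf x\|^2,$$

which is the stated strong convexity.

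For smoothness, the block structure and $a\ge\phi^2$ give $\|H_{\mathbf x\mathbf x}\|\le C$. Since $H\ge-1$, it follows that $\|\nabla F\|^2\le C(1+|F|)$.

A term $\Theta$ contributes at most $CD^2/b_I$ to $H_{\ell\ell}$, and only when $b_I\ge\phi^2/2$. The numbers $b_I$ are spaced by $D^2/100$. These contributions therefore sum to at most $CD^2/\phi^2+C\log q$, and to at most $C/(\ell-20)$ when $\ell\ge21$. Thus $H_{\ell\ell}\le C\log q/(1+|\ell|)$ for $\ell\ge-1$.

The gradient of $F$ is locally Lipschitz. Outside the finitely many hyperplanes where walls begin, implicit differentiation and convexity give

$$\mathbf u^T\nabla^2F\,\mathbf u\le2\omega\big(\mathbf u^TH_{\mathbf x\mathbf x}\mathbf u+H_{\ell\ell}\langle\nabla F,\mathbf u\rangle^2\big)\le C\log q\,\|\mathbf u\|^2.\qquad■$$

The function in Theorem 1 is $F/L$, where $q$ is the largest integer such that $4L\nu^2\le1/\kappa$. Since $97/192>0.505$, we have $\nu q\ge\kappa^{-0.505}$ for small $\kappa$. By (10), the main coordinate of $\hat{\mathbf x}$ is zero. Strong convexity and (11) give $\|\mathbf x_0-\hat{\mathbf x}\|\le12\nu$. It therefore suffices to show that the main coordinate stays above $2\nu$ up to time $\nu q$.

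### C.3. Progress and Decrease

Fix a trajectory of (4) for $F/L$ that satisfies (6). Put

$$\ell_t=F(\mathbf x_t),\qquad \Delta_t=\ell_t-\ell_{t+1},\qquad h_t=\beta_t\,\omega(\mathbf x_t)/L.$$

By Lemma 1,

$$\|\nabla_{\mathbf x}H(\mathbf x_{t+1},\ell_{t+1})\|^2\lesssim\Delta_t,\qquad\sum_t\Delta_t\le16,\qquad\|\mathbf x_t\|\le6\nu.\tag{12}$$

The numbers $m_t$, $h_t$, and $\ell_t$ are now fixed. For each coarse cell $I$, define polynomials in $\mu$ by $Y^I_{-1}=Y^I_0=1$ and

$$Y^I_{t+1}=Y^I_t+m_t(Y^I_t-Y^I_{t-1})-h_t\mu\big(Y^I_t-\chi_I(\ell_t)\big).\tag{13}$$

Then $Y_t^I(0)=1$, and the degree of $Y^I_t$ is at most the number of indices $s<t$ with $\ell_s<\sup I$. Let $P_t$ be the scalar solution of (13) with $\mu=\mu_0$ and $\chi_I$ replaced by zero. The main coordinate equals $4\nu P_t$.

*Lemma 2:* Consider a sensor family with initial value $\xi$. Let $U_t=P_t$ for block 2, and $U_t=Y^I_t(k\Lambda)$ for block 3. Define

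$$M_t=\min\Big(\tfrac12,\ \max_{s\le t}|U_s-1|\Big),\qquad r_t=M_{t+1}-M_t.$$

If $r_t\ge\nu^{-3/2}$, then $\nu^2\xi^2r_t^3\lesssim\Delta_t$.

*Proof:* At least $\nu^2r_t/4$ copies have $M_t\le j/\nu^2\le M_t+r_t/2$. By induction, up to time $t$ each of them feels no wall force and stays in the linear range of its spring. It therefore equals $\xi U_{t+1}$ at time $t+1$, when its wall derivative has magnitude at least $\xi r_t/2$.

The spring derivative differs by at most $\mu\xi$ from $\mu(x-\xi)$, which has the same sign as the wall derivative. Since $\mu\le w\Lambda=o(\nu^{-3/2})$, the total derivative has magnitude at least $\xi r_t/4$. Sum the squares and use (12). ■

Suppose, for a contradiction, that there is a first time $N\le\nu q$ with $|P_N-1|\ge1/2$. We consider only times up to $N$. For $t<N$, we have $1/2<P_t<3/2$, and so $1.9\le\ell_t\le15$ by (11).

Apply Lemma 2 to $P_t$, for which $\sum_{t<N}r_t=1/2$. The set $\mathcal R$ of steps with $r_t\ge1/(4\nu q)$ satisfies

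$$\sum_{\mathcal R}r_t\ge\tfrac14,\qquad\sum_{\mathcal R}r_t^3\lesssim\nu^{-2}.$$

Hölder's inequality gives $|\mathcal R|\gtrsim\nu$. Remove from $\mathcal R$ the steps $0$ and $N-1$, and the at most $|\mathcal R|/2$ steps with $\Delta_{t-1}+\Delta_t>64/|\mathcal R|$. Call the remaining steps *good*. There are $\gtrsim\nu$ of them, and each satisfies

$$|P_{t+1}-P_t|\ge r_t\ge\frac1{4\nu q},\qquad |P_{t+1}-1|=M_{t+1},\tag{14}$$

$$\Delta_t\gtrsim\frac1{\nu q^3},\qquad \Delta_{t-1}+\Delta_t\lesssim\frac1\nu.\tag{15}$$

In particular, $\Delta_t\ge2D$ at good steps.

### C.4. Loss of Momentum

For $t\le s<N$, let $\pi(t,s)=\prod_{j=t+1}^sm_j$.

*Lemma 3:* Let $t<s$ be good steps, and let $T$ be a positive integer. If $[t,s)$ contains at least $2\gamma T$ good steps, then $|\pi(t,s')|\le\nu^8e^{-T}$ for $s\le s'<N$.

*Proof:* To each good step $t$, assign a fine cell $I\subset[\ell_{t+1},\ell_t]$. Different steps receive different cells. Let $\mathbf z_j$ be the position of the trap of $I$ at time $j$.

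For $j\le t$, we have $\chi_I(\ell_j)=1$ and $b_I(\ell_j)\ge\gamma D^2/100=q^{-123}/100$. At the point $(\rho P_j,\rho)$, we have $a\le2\phi\rho=2q^{-123.5}$, so $\Theta=b_I$ exerts no force there. By induction,

$$\mathbf z_j=(\rho P_j,\rho)\qquad\text{for }j\le t+1.$$

For $j\ge t+1$, we have $\chi_I(\ell_j)=0$. The energy of the trap is then rotation invariant, and its gradient is parallel to $\mathbf z_j$. With $\wedge$ denoting the $2\times2$ determinant, (4) gives $\mathbf z_j\wedge\mathbf z_{j+1}=m_j\,\mathbf z_{j-1}\wedge\mathbf z_j$. By (14), for every $s\ge t$,

$$|\pi(t,s)|\le\frac{4\nu q}{\rho^2}\,\|\mathbf z_s\|\,\|\mathbf z_{s+1}\|.\tag{16}$$

Together with (12), this yields

$$|\pi(t,s)|\le\nu^4\qquad\text{for good }t\text{ and all }s\ge t.\tag{17}$$

Now let $s$ be good, and let $t_1<\dots<t_{2\gamma}$ be the good steps immediately preceding it. The last $\gamma$ of them lower $\ell$ by at least $2\gamma D$. Hence the traps assigned to $t_1,\dots,t_\gamma$ have $b_I<0$, and thus $\Theta=a$, at times $s$ and $s+1$. At these times, each has squared gradient norm at least $\frac12\min(\phi^2,\|\mathbf z\|^2)$.

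By (12) and (15), one of these $\gamma$ traps, assigned to some $t_i$, satisfies

$$\min(\phi^2,\|\mathbf z_s\|^2)+\min(\phi^2,\|\mathbf z_{s+1}\|^2)\lesssim\frac1{\nu\gamma}=\frac{\phi^2}q.$$

For large $q$, neither minimum can equal $\phi^2$. Then (16) gives $|\pi(t_i,s)|\lesssim q/(\gamma\rho^2)=1/q$, so $|\pi(t_i,s)|\le e^{-1}$.

Under the hypothesis of the lemma, this backward step can be repeated $T$ times. It produces a good $t'\ge t$ with $|\pi(t',s)|\le e^{-T}$. Finally, write $\pi(t,s')=\pi(t,t')\,\pi(t',s)\,\pi(s,s')$ and apply (17) to the outer factors. ■

### C.5. Selection of Cells

For a coarse cell $I$ other than the lowest, let $I^-$ be the next lower one. Call $I$ *useful* if

- at most $\nu\delta q^5=\nu q^{-13}$ indices $t<N$ have $\ell_t\in I\cup I^-$, and
- at least $\nu\delta/\sqrt q=\gamma\sqrt q$ good steps have $\ell_t\in I^-$.

By (15), each $I^-$ holds $\lesssim\nu\delta q^3$ good steps. At most $2/(\delta q^4)$ cells violate the first condition, and they account for $\lesssim\nu/q$ good steps. Those violating the second account for at most $19\nu/\sqrt q$. Useful cells therefore account for $\gtrsim\nu$ good steps.

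For a useful cell, let $t(I)$ be the first good step with $\ell_t\in I^-$, and let $e(I)-1$ be the last. Then $e(I)<N$, and Lemma 3 gives

$$|\pi(t(I),s)|\le\varepsilon:=\nu^8e^{-\sqrt q/3}\qquad\text{for }e(I)\le s<N.\tag{18}$$

We also have

$$|Y^I_{e(I)}(k\Lambda)|\le\tfrac32\qquad\text{for }k=1,\dots,w.\tag{19}$$

Otherwise, the increments $r_t$ of the corresponding sensor family would sum to $1/2$ over at most $\nu q^{-13}$ steps, whose decreases $\Delta_t$ sum to at most $3\delta$. Increments below $\nu^{-3/2}$ contribute $o(1)$. Hölder's inequality and Lemma 2, applied to the others, would give

$$1\lesssim(\nu q^{-13})^2\,\frac{\delta}{\nu^2\xi_1^2}\lesssim\frac{\nu^2q^{-26}\Lambda}{\delta}=\frac1q,$$

which is false for large $q$.

Go through the useful cells in decreasing order, and select one each time they have accounted for another $\nu q^{-5}$ good steps. Each cell accounts for $\lesssim\nu q^{-15}$ good steps, so $\gtrsim q^5$ cells are selected. Divide them into disjoint runs of $w+1$ consecutive selected cells. Since $N\le\nu q$, some run $I_0,\dots,I_w$, with $e_i=e(I_i)$, has $e_w-e_0\lesssim\nu q^{-4}$. By (14),

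$$|P_{e_i}-P_{e_{i-1}}|\ge M_{e_i}-M_{e_{i-1}}\ge\tfrac14q^{-6}\qquad(1\le i\le w).\tag{20}$$

Write $Y^i_t=Y^{I_i}_t$. For $t\le e_w$, these polynomials have degree $\lesssim\nu q^{-4}$. By (12), the probes never leave their linear range, so $|Y^i_t(j\mu_0)|\le6\nu^6$ for $j=0,\dots,\nu^2$. Inequality (A1) extends this bound to $[0,1]$ at the cost of a factor of $2$. Then (A2) gives

$$\|Y^i_t\|_{\sqrt q\Lambda}\le\nu^8\qquad(t\le e_w).\tag{21}$$

Since $\nu^8q^{-w/2}=o(1)$, Lagrange interpolation of the values in (19), together with (A3), yields an absolute constant $B\ge1$ such that

$$\|Y^i_{e_i}\|_\Lambda\le B.\tag{22}$$

### C.6. Counting Zeros

From time $t(I_i)$ onward, $Y^0,\dots,Y^i$ solve (13) without the forcing term. At $\mu=\mu_0$, so does $P$. For any two such solutions $U$ and $V$, the quantity $W_s=U_sV_{s+1}-U_{s+1}V_s$ satisfies $W_s=m_sW_{s-1}$. By (18),

$$|W_s|\le\varepsilon\,|W_{t(I_i)}|\qquad(e_i\le s<N).\tag{23}$$

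Note that $\varepsilon$ decays faster than any power of $q$. We will bound the polynomial

$$Z=\prod_{i=1}^wY^{i-1}_{e_i}$$

from below and from above.

*Lower bound.* Apply (23) to $Y^{i-1}(\mu_0)$ and $P$, divide by $P_sP_{s+1}$, and sum over $e_{i-1}\le s<e_i$. This gives

$$Y^{i-1}_{e_i}(\mu_0)=Y^{i-1}_{e_{i-1}}(\mu_0)\,\frac{P_{e_i}}{P_{e_{i-1}}}+O(N\nu^8\varepsilon).$$

By (22) and Schwarz's lemma, $Y^{i-1}_{e_{i-1}}(\mu_0)=1+O(q^{-7})$. With (20), it follows that

$$|Y^{i-1}_{e_i}(\mu_0)-1|\ge q^{-6}/10.$$

If $Y^{i-1}_{e_i}$ had no zero in $|\mu|\le\Lambda/\sqrt q$, then (A4) and (21) would bound the left-hand side by $Cq^{-6.5}\log q$. Hence each of the $w$ factors of $Z$ has a zero in that disc. Since $Z(0)=1$, (A5) gives

$$\|Z\|_\Lambda\ge q^{w/2}=q^{1000}.\tag{24}$$

*Upper bound.* On the disc $|\mu|\le\nu^{-12}$, (21) and Schwarz's lemma give $Y^i_t=1+O(\nu^{-2})$ for all $t\le e_w$. Apply (23) to $Y^{i-1}$ and $Y^i$, divide by $Y^i_sY^i_{s+1}$, and sum over $e_i\le s<e_w$. On that disc,

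$$\frac{Y^{i-1}_{e_w}}{Y^i_{e_w}}=\frac{Y^{i-1}_{e_i}}{Y^i_{e_i}}+O(N\varepsilon).$$

Multiply these relations for $i=1,\dots,w$ and clear denominators. The result is that the polynomial

$$Z-Y^0_{e_w}\prod_{i=1}^{w-1}Y^i_{e_i}\tag{25}$$

is $O(N\varepsilon)$ on $|\mu|\le\nu^{-12}$. By (21), its modulus is at most $2\nu^{8w}$ on $|\mu|\le\sqrt q\Lambda$.

The radii $\nu^{-12}<\Lambda<\sqrt q\Lambda$ are fixed powers of $q$, so (A6) applies with an absolute constant $\theta>0$. For large $q$, the modulus of (25) is therefore at most $1$ on $|\mu|\le\Lambda$. Using (21) and (22), we obtain

$$\|Z\|_\Lambda\le B^{w}\nu^8+1=B^wq^{768}+1,$$

which contradicts (24) for large $q$.

Thus $|P_t-1|<1/2$ at all times $t\le\nu q$ of the trajectory. The main coordinate stays above $2\nu$, and (7) follows as explained at the end of Subsection C.2. ■
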